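\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}

\def\diag{\mathop{\rm diag}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\per{\mathop{\rm per}\nolimits}
\def\Hom{\mathop{\rm Hom}\nolimits}
\newcommand{\findemo}{\hfill$\Box$\par\medskip}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
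\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Invariant polynomials of Davis via the Durfee square:\\
recurrences, algorithms and hardness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the computation in arbitrary degree of the invariant polynomials
$C_{\phi}^{\kappa,\lambda,\ldots}$ of Davis, an open problem which has limited the
exact theory of shape. For a fixed number of rational matrix arguments, all the
polynomials whose partition $\phi$ has a Durfee square of bounded side are evaluated
exactly, in time polynomial in the degree and in the size of the matrices. This
includes every $\phi$ with at most $K$ parts, for a fixed landmark dimension $K$. In
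the other direction, exact evaluation with two arguments is proved \#P-hard along every
efficiently constructible family of partitions whose Durfee squares grow polynomially,
even at positive definite matrices and for polynomials which are unique up to sign.
The tools are a Gaussian formula for all the invariant polynomials and recurrences
derived from the Laplace--Beltrami operator.
\end{abstract}

\section{Introduction}\label{sec:intro}

The invariant polynomials with several matrix arguments extend the zonal polynomials
and express many noncentral distributions of multivariate analysis and econometrics
(\citet{D79}, \citet{D80}, \citet{D81}, \citet{C80}, \citet{CD86}). Zonal polynomials
can be built by the recurrence of \citet{J68}, and their series can be summed by the
algorithms of \citet{KE06}. For the invariant polynomials there are tables of low
degree, and there are efficient recursions for the top-order polynomials, whose
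partition $\phi$ has one part (\citet{C87}, \citet{HKW09}, \citet{HKW14}).

The lack of a general method has restricted the models of shape theory. \citet{DC10a}
transform the landmark matrix in order to keep the invariant polynomials out of their
densities, and \citet{DC10b} regard series of these polynomials as out of reach in
large degree. \citet{DC24} still report the problem. They recall that Davis expected a
recurrence like that of James, and they cite \citet{CL16} for its impossibility.

This work shows that neither a large degree nor large matrices are an obstacle by
themselves. What matters is the side of the Durfee square of $\phi$,
$$
  d(\phi)=\max\{i:\phi_{i}\geq i\}.
$$
With $r$ rational arguments and total degree $f$, a complete system of invariant
polynomials of a given type is evaluated exactly in time $(f+1)^{O(r\,d(\phi)^{2})}$
times a polynomial in the size of the matrices (Theorem \ref{th:algorithm}). On the
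other hand, for \emph{every} partition with $d(\phi)\geq16n^{2}$ there is a polynomial
$C_{\phi}^{\kappa,\lambda}$, unique up to sign, whose values give the permanent of any
$n\times n$ matrix of zeros and ones in time polynomial in $f$ (Theorem
\ref{th:hard}). So the polynomials with at most $K$ parts are computable in polynomial
time for each fixed $K$ and $r$, while a polynomial time algorithm for all the
polynomials of two arguments would imply $\mathrm{P}=\mathrm{NP}$.

Several ingredients are classical. The description by matchings goes back to
\citet{J61}, and we use it as in the Weingarten calculus of \citet{CM09}. For one
argument and commuting variables, our Gaussian formula is the known representation of
zonal polynomials by normal matrices, see \citet{T84}. The anticommuting variables rely
on the duality of \citet{S85} and \citet{BR87}. The model for the complexity statement
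is the theory of immanants (\citet{B00}, \citet{Cu21}). \citet{BDI21} prove hardness
for highest weight vectors specified by a tableau which is part of the input; here the
hard polynomial depends only on three partitions.

Section \ref{sec:principle} contains the Gaussian formula, and section
\ref{sec:recurrences} the Laplace--Beltrami recurrences. The algorithm is obtained in
section \ref{sec:bounded} and the hardness theorem in section \ref{sec:large}. Section
\ref{sec:series} derives a corollary for truncated series and works out two examples.

\section{Main principle and Gaussian formula}\label{sec:principle}

Let $\bX=(\bX_{1},\ldots,\bX_{r})$ be real symmetric $m\times m$ matrices, on which
$GL(m)$ acts by $\bX_{i}\mapsto\bL'\bX_{i}\bL$. Write $\ell(\kappa)$ for the number of
parts of a partition $\kappa$. The homogeneous polynomials of degree $k$ in one matrix
form the direct sum of irreducible modules $\cV_{\kappa}$ of highest weight $2\kappa$,
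with $|\kappa|=k$ and $\ell(\kappa)\leq m$. The zonal polynomial $C_{\kappa}$ is the
component in $\cV_{\kappa}$ of the $k$-th power of the trace, and $C_{\kappa}(\bI)>0$.

Let $\bk=(\kappa^{1},\ldots,\kappa^{r})$ be partitions of $k_{1},\ldots,k_{r}$, let
$f=\sum k_{i}\geq1$, and let $\phi$ be a partition of $f$. If $\ell(\phi)\leq m$, the
module of highest weight $2\phi$ occurs in
$\cV_{\bk}=\cV_{\kappa^{1}}\otimes\cdots\otimes\cV_{\kappa^{r}}$ with a multiplicity
$c=c(\bk;\phi)$ independent of $m$, and $c=0$ unless every $\kappa^{i}$ is contained
in $\phi$. The $\mathcal{O}(m)$-invariants in the sum of these copies form a space of
dimension $c$. The \emph{invariant polynomials} of type $(\bk;\phi)$ are a basis
$C_{\phi,1}^{\bk},\ldots,C_{\phi,c}^{\bk}$ of this space, chosen so that
\begin{equation}\label{eq:davis}
  \int_{\mathcal{O}(m)}\prod_{i=1}^{r}C_{\kappa^{i}}(\bA_{i}\bH'\bX_{i}\bH)(d\bH)
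  =\sum_{\ell(\phi)\leq m}\ \sum_{\alpha=1}^{c(\bk;\phi)}
  \frac{C_{\phi,\alpha}^{\bk}(\bA)\,C_{\phi,\alpha}^{\bk}(\bX)}{C_{\phi}(\bI)},
\end{equation}
where $(d\bH)$ is the invariant probability measure (\citet{D80}, \citet{CD86}).
Identity (\ref{eq:davis}) determines each basis up to an orthogonal $c\times c$ matrix.
We call any such basis a \emph{Davis system}. When $c=1$ the polynomial is unique up to
sign.

The principle of the work is to describe a Davis system by polynomials in
$O(r\,d(\phi)^{2})$ auxiliary variables, whatever $f$ and $m$ may be. We begin with a
description which is free of $m$.

Let $\cM_{0}$ be the Euclidean space whose orthonormal basis is the set of perfect
matchings of $2f$ points. Let $\cM$ be the analogous space of matchings with $k_{i}$
edges of colour $i$. Their dimensions are $D_{0}=(2f-1)!!$ and
$D=D_{0}f!/\prod k_{i}!$, and the symmetric group $\mathfrak{S}_{2f}$ acts on both.
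Denote its irreducible modules by $S^{\psi}$. Then
$\cM_{0}=\bigoplus_{|\phi|=f}S^{2\phi}$ (\citet[VII.2]{M95}), and we regard $S^{2\phi}$
as a subspace of $\cM_{0}$. The same decomposition, applied to each colour, gives an
orthogonal sum $\cM=\bigoplus_{\bk}\cM^{\bk}$, where $\cM^{\bk}$ is induced from
$S^{2\kappa^{1}}\otimes\cdots\otimes S^{2\kappa^{r}}$.

A coloured matching $\Gamma$ defines a tensor $\Gamma(\bX)\in(\RR^{m})^{\otimes2f}$, by
placing $\bX_{i}$ on every edge of colour $i$. An uncoloured matching $\delta$ defines
$\delta(\bI)$ in the same way. Extend both maps linearly and put
$$
  [u,w](\bX)=\langle u(\bX),w(\bI)\rangle,\qquad u\in\cM,\quad w\in\cM_{0}.
$$
For two matchings this is a product of traces, one for each cycle of their union, so
its expression does not involve $m$. The form $[\cdot,\cdot]$ is invariant under
$\mathfrak{S}_{2f}$. By Schur's lemma it vanishes between different isotypic parts, and
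each equivariant map $\iota\in\Hom(S^{2\phi},\cM)$ defines a polynomial $F_{\iota}$ by
\begin{equation}\label{eq:F}
  [\iota w,\tilde w]=\langle w,\tilde w\rangle F_{\iota},
  \qquad w\in S^{2\phi},\quad\tilde w\in\cM_{0}.
\end{equation}
We give $\Hom(S^{2\phi},\cM)$ the inner product
$\langle\iota w,\tilde\iota w\rangle$, where $w$ is any unit vector of $S^{2\phi}$.

\begin{lem}\label{lem:matchings}
Let $\iota$ run through an orthonormal basis of $\Hom(S^{2\phi},\cM^{\bk})$. Then the
polynomials $(DD_{0})^{-1/2}(\dim S^{2\phi})F_{\iota}$ form a Davis system of type
$(\bk;\phi)$ if $m\geq\ell(\phi)$, and they vanish if $m<\ell(\phi)$.
\end{lem}

\textit{Proof.} By Schur--Weyl duality,
$(\RR^{m})^{\otimes2f}=\bigoplus_{\ell(\psi)\leq m}L(\psi)\otimes S^{\psi}$, where
$L(\psi)$ has highest weight $\psi$. The map
$\tau\otimes u\mapsto\langle u(\bX),\tau\rangle$ identifies the polynomials of
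multidegree $(k_{1},\ldots,k_{r})$ with the space of coinvariants
\begin{equation}\label{eq:SW}
  \left((\RR^{m})^{\otimes2f}\otimes\cM\right)_{\mathfrak{S}_{2f}}
  =\bigoplus_{\psi}L(\psi)\otimes\Hom(S^{\psi},\cM),
\end{equation}
and $\cM^{\bk}$ corresponds to $\cV_{\bk}$. For $w\in S^{2\phi}$ we have
$w(\bI)=o_{\phi}\otimes w$, with a fixed $\mathcal{O}(m)$-invariant vector
$o_{\phi}\in L(2\phi)$, and $w(\bI)=0$ if $m<\ell(\phi)$. Thus $F_{\iota}$ corresponds
to $o_{\phi}\otimes\iota$, up to a nonzero constant.

For one colour, $D_{0}(\tr\bX)^{f}=\sum_{\delta}[\delta,\delta](\bX)$, and the sum may
be taken over any orthonormal basis of $\cM_{0}$. If $(w_{t})$ is an orthonormal basis
of $S^{2\phi}$, it follows that $D_{0}C_{\phi}=\sum_{t}[w_{t},w_{t}]$. Hence
$$
  Z_{\phi}:=\|w_{t}(\bI)\|^{2}=D_{0}\,C_{\phi}(\bI)/\dim S^{2\phi}.
$$
So $o_{\phi}\neq0$ for $m\geq\ell(\phi)$, and the $F_{\iota}$ are a basis of the
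required space.

The tensors $\delta(\bI)$ span the $\mathcal{O}(m)$-invariant tensors, by the first
fundamental theorem. Therefore the $Z_{\phi}^{-1/2}w_{t}(\bI)$, for all $\phi$ with
$\ell(\phi)\leq m$, are an orthonormal basis of that space. For each coloured matching
$\Gamma$ this gives
\begin{align*}
  \int\prod_{i}(\tr\bA_{i}\bH'\bX_{i}\bH)^{k_{i}}(d\bH)
  &=\int\langle\Gamma(\bA),\Gamma(\bH'\bX\bH)\rangle(d\bH)\\
  &=\sum_{\phi}Z_{\phi}^{-1}\sum_{t}[\Gamma,w_{t}](\bA)\,[\Gamma,w_{t}](\bX).
\end{align*}
Average over the $D$ matchings $\Gamma$, and replace them by an orthonormal basis of
$\cM$ which contains all the vectors $\iota w_{t}$. By (\ref{eq:F}) the result is
$$
  \sum_{\bk,\phi}\frac{\dim S^{2\phi}}{DZ_{\phi}}\sum_{\iota}F_{\iota}(\bA)F_{\iota}(\bX)
  =\sum_{\bk,\phi}\frac{(\dim S^{2\phi})^{2}}{DD_{0}\,C_{\phi}(\bI)}
  \sum_{\iota}F_{\iota}(\bA)F_{\iota}(\bX).
$$
Taking the component in $\cV_{\bk}$ with respect to $\bX$ gives (\ref{eq:davis}).
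\findemo

Next we introduce the auxiliary variables. Fix $\phi$ and an integer $s$ with
$0\leq s\leq\phi_{1}$. Take as the $2f$ points the cells of the diagram of $2\phi$,
numbered row by row, and divide them into blocks. The blocks $a=1,\ldots,2s$ are the
first $2s$ columns; they are called odd, $|a|=1$. The blocks $a=2s+1,\ldots,2s+p$ are
the nonempty rows of the remaining diagram; they are called even, $|a|=0$. Let
$\omega_{a}$ be the size of block $a$, and let $b(x)$ be the block of the cell $x$. Two
choices will be used:
\begin{enumerate}
  \item $s=0$. Then there are no odd blocks, $p=\ell(\phi)$ and $\omega=2\phi$.
  \item $s=d(\phi)$. Then $p\leq d(\phi)$, so there are at most $3d(\phi)$ blocks.
\end{enumerate}

Let $\cS$ be the free supercommutative algebra on generators $q^{i}_{ab}$,
$1\leq i\leq r$, of parity $|a|+|b|$, with $q^{i}_{ba}=(-1)^{|a||b|}q^{i}_{ab}$. Thus
odd generators anticommute, the others commute with everything, and $q^{i}_{aa}=0$ for
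an odd block $a$. The \emph{weight} of a monomial is the vector which counts the
occurrences of each lower index. The monomials are declared orthogonal, with
\begin{equation}\label{eq:norm}
  \Big\|\prod_{i}\prod_{a\leq b}(q^{i}_{ab})^{\gamma^{i}_{ab}}\Big\|^{2}
  =\prod_{i}\Big(\prod_{a\leq b}\gamma^{i}_{ab}!\ \prod_{a}2^{\gamma^{i}_{aa}}\Big).
\end{equation}
Let $E_{ab}$ be the superderivation of parity $|a|+|b|$ which replaces an index $b$ by
$a$:
$$
  E_{ab}\,q^{i}_{jl}=\delta_{bj}\,q^{i}_{al}+(-1)^{|j|(|a|+|b|)}\delta_{bl}\,q^{i}_{ja}.
$$
These operators give the action of the Lie superalgebra $\mathfrak{gl}(U)$, where $U$
is the superspace with one basis vector $\be_{a}$ of parity $|a|$ for each block. An
element killed by all the $E_{ab}$ with $a<b$ is called \emph{highest}.

We need the following theorem of \citet{S85} and \citet{BR87}, see also
\citet[Chapter 3]{CW12}. Let $\mathfrak{S}_{2f}$ permute the factors of $U^{\otimes2f}$
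with the rule of signs. Then
$$
  U^{\otimes2f}=\bigoplus_{|\psi|=2f,\ \psi_{p+1}\leq2s}L(\psi)\otimes S^{\psi},
$$
where the $L(\psi)$ are irreducible $\mathfrak{gl}(U)$-modules. The highest elements of
$L(\psi)$ form a line, which is its whole weight space of weight
\begin{equation}\label{eq:hook}
  \left(\psi'_{1},\ldots,\psi'_{2s},(\psi_{1}-2s)_{+},\ldots,(\psi_{p}-2s)_{+}\right).
\end{equation}
Here $\psi'$ is the conjugate partition. (The theorem is usually stated with the even
indices first; exchanging the parities conjugates $\psi$ and gives this form.) The
weight (\ref{eq:hook}) determines $\psi$, and it equals $\omega$ for $\psi=2\phi$.

Since $\mathfrak{S}_{2f}$ is transitive on coloured matchings,
$(U^{\otimes2f}\otimes\cM)_{\mathfrak{S}_{2f}}$ is the space of coinvariants of
$U^{\otimes2f}$ under the stabilizer of one of them. This is the part of $\cS$ of
multidegree $(k_{1},\ldots,k_{r})$, which therefore decomposes as in (\ref{eq:SW}). For
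one colour the summands are the modules $L(2\kappa)$, each occurring once, and we call
them $\cV_{\kappa}$ again. In general $\cM^{\bk}$ corresponds to the product
$\cV_{\bk}$ of the $\cV_{\kappa^{i}}$, taken in the respective variables $q^{i}$.
Define
$$
  \cH_{\phi}^{\bk}=\{h\in\cV_{\bk}:\ h\mbox{ is highest, of weight }\omega\}.
$$

If the coloured matching $\Gamma$ has edges $\{x_{l},y_{l}\}$ of colours $i_{l}$, put
$$
  \widehat{\Gamma}=\pm\prod_{l=1}^{f}q^{i_{l}}_{b(x_{l})b(y_{l})},
$$
where the sign is that of the order in which the cells of the odd blocks appear in the
list $x_{1},y_{1},\ldots,x_{f},y_{f}$. This is the class of
$(\be_{b(1)}\otimes\cdots\otimes\be_{b(2f)})\otimes\Gamma$ among the coinvariants.
Extend the map linearly. Let $\cY$ be the group of permutations preserving each block,
and let $\chi(\sigma)$ be the sign of $\sigma\in\cY$ on the union of the odd blocks.
Call $u$ a $\chi$-vector if $\sigma u=\chi(\sigma)u$ for all $\sigma\in\cY$.

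\begin{lem}\label{lem:highest}
The $\chi$-vectors of $S^{2\phi}$ form a line. If $w_{\phi}$ is a unit vector in it,
then $\iota\mapsto h=\widehat{\iota w_{\phi}}$ is a linear bijection from
$\Hom(S^{2\phi},\cM^{\bk})$ onto $\cH_{\phi}^{\bk}$, and
$\|h\|^{2}=|\cY|\,\|\iota\|^{2}$.
\end{lem}

\textit{Proof.} The weight space of $U^{\otimes2f}$ of weight $\omega$ is the module
induced from $\chi$. By Frobenius reciprocity, the $\chi$-vectors of $S^{2\phi}$ have
the dimension of the weight space of $L(2\phi)$ of weight $\omega$, which is one.

An orbit of $\cY$ on coloured matchings is specified by the numbers $\gamma^{i}_{ab}$
of edges of each colour between each pair of blocks. The stabilizer permutes parallel
edges of the same colour and reverses edges inside a block, so its order is the right
side of (\ref{eq:norm}). The character $\chi$ is trivial on the stabilizer exactly when
the corresponding monomial is nonzero. In that case the orbit $O$ supports one
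$\chi$-vector up to scale, a signed sum of its elements. This sum has squared norm
$|O|$, and its image is $\pm|O|$ times the monomial. Hence $u\mapsto\widehat{u}$ is a
bijection from the $\chi$-vectors of $\cM$ onto the elements of weight $\omega$ and
multidegree $(k_{1},\ldots,k_{r})$, with $\|\widehat{u}\|^{2}=|\cY|\,\|u\|^{2}$.

The $\chi$-vectors in the $S^{2\phi}$-isotypic part of $\cM^{\bk}$ are the
$\iota w_{\phi}$. They correspond to the elements of weight $\omega$ in the
$L(2\phi)$-isotypic part of $\cV_{\bk}$, and these form $\cH_{\phi}^{\bk}$. \findemo

Define a matrix $\eta$ by $\eta_{aa}=1$ for the even blocks,
$\eta_{2j-1,2j}=-\eta_{2j,2j-1}=1$ for $j\leq s$, and $\eta_{ab}=0$ otherwise. An
element of $\cS$ in one colour can be evaluated at $q_{ab}=\eta_{ab}$. Put
$$
  w_{*}=\sum_{\delta}\widehat{\delta}(\eta)\,\delta\in\cM_{0},
  \qquad\mbox{so that}\qquad\langle w,w_{*}\rangle=\widehat{w}(\eta).
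$$

\begin{lem}\label{lem:nonzero}
$\widehat{w_{\phi}}(\eta)\neq0$.
\end{lem}

\textit{Proof.} Let $\delta_{0}$ join the cells in columns $2j-1$ and $2j$ of each row,
for all $j$. Then $w_{*}$ is a nonzero $\chi$-vector supported on the orbit
$\cY\delta_{0}$, and it suffices to show that it is not orthogonal to $S^{2\phi}$.

Let $A$ be the signed sum of all column permutations of the diagram; it is a positive
multiple of an orthogonal projection. Let $R$ be the sum of the matchings whose edges
lie within rows, and let $R_{1}$ be the sum of those which also agree with $\delta_{0}$
on the first $2s$ columns. The vector $AR$ is in the image of a Young symmetrizer, so
$AR\in S^{2\phi}$. Up to a nonzero factor, $w_{*}$ is the antisymmetrization of $R_{1}$
over the first $2s$ columns. Hence $\langle AR,w_{*}\rangle$ is a nonzero multiple of
$\langle R,AR_{1}\rangle$.

A column permutation preserves the number of edges between any two columns. So the only
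terms of $R$ which can occur in $AR_{1}$ are those of $R_{1}$, and
$\langle R,AR_{1}\rangle=\langle R_{1},AR_{1}\rangle$. This is positive if
$AR_{1}\neq0$. For the same reason,
$\langle R_{1},A\delta_{0}\rangle=\langle\delta_{0},A\delta_{0}\rangle$. A column
permutation fixing $\delta_{0}$ acts in the same way on columns $2j-1$ and $2j$, so it
is even. Thus the last number is positive and $AR_{1}\neq0$. \findemo

We may now define $\Delta_{\phi}=\widehat{w_{\phi}}/\widehat{w_{\phi}}(\eta)$. It is
the only highest element of weight $\omega$ in one colour with
$\Delta_{\phi}(\eta)=1$. For $s=0$ it is the usual power function
$$
  \Delta_{\phi}(\mathbf{Q})=\prod_{j}|\mathbf{Q}_{[j]}|^{\phi_{j}-\phi_{j+1}},
$$
where $|\mathbf{Q}_{[j]}|$ is the leading principal minor of order $j$. We use this
notation for rectangular matrices too.

For each block let $\bg_{a}$ be a vector of $m$ variables $g_{a,t}$ of parity $|a|$.
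For $P\in\cS$, write $P(\bG'\bX\bG)$ for the result of the substitution
$q^{i}_{ab}=\bg_{a}'\bX_{i}\bg_{b}$. Let $\EE$ be the standard normal expectation in the
even variables combined with the Gaussian Berezin integral in the odd ones. It is the
linear functional determined by $\EE1=1$ and, with left derivatives,
\begin{equation}\label{eq:parts}
  \EE[g_{a,t}\,\Psi]=\sum_{j}\eta_{aj}\,\EE[\partial\Psi/\partial g_{j,t}].
\end{equation}
For $s=0$, $\bG$ is just an $m\times\ell(\phi)$ standard normal matrix.

\begin{thm}\label{th:gauss}
Let $0\leq s\leq\phi_{1}$, and let $h_{1},\ldots,h_{c}$ be any orthogonal basis of
$\cH_{\phi}^{\bk}$. Then
\begin{equation}\label{eq:main}
  C_{\phi,\alpha}^{\bk}(\bX)=\frac{\dim S^{2\phi}}{(2f-1)!!}
  \left(\frac{k_{1}!\cdots k_{r}!}{f!}\right)^{1/2}
  \frac{\|\Delta_{\phi}\|}{\|h_{\alpha}\|}\ \EE\,h_{\alpha}(\bG'\bX\bG),
  \quad1\leq\alpha\leq c,
\end{equation}
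is a Davis system of type $(\bk;\phi)$ for every $m\geq\ell(\phi)$. For $m<\ell(\phi)$
these polynomials vanish.
\end{thm}

\textit{Proof.} By the choice of the sign in $\widehat{\Gamma}$, for every $u\in\cM$,
$$
  \widehat{u}(\bG'\bX\bG)=\sum_{t_{1},\ldots,t_{2f}}u(\bX)_{t_{1}\ldots t_{2f}}\,
  g_{b(1),t_{1}}\cdots g_{b(2f),t_{2f}}.
$$
Iterating (\ref{eq:parts}) gives Wick's formula,
$\EE[g_{b(1),t_{1}}\cdots g_{b(2f),t_{2f}}]=w_{*}(\bI)_{t_{1}\ldots t_{2f}}$. Hence, for
$h=\widehat{\iota w_{\phi}}$,
$$
  \EE\,h(\bG'\bX\bG)=[\iota w_{\phi},w_{*}](\bX)=\widehat{w_{\phi}}(\eta)\,F_{\iota}(\bX).
$$
Choose the sign of $w_{\phi}$ so that $\widehat{w_{\phi}}(\eta)>0$. Lemma
\ref{lem:highest} gives $\widehat{w_{\phi}}(\eta)=|\cY|^{1/2}/\|\Delta_{\phi}\|$ and
$\|\iota\|=\|h\|/|\cY|^{1/2}$. Therefore
$$
  F_{\iota/\|\iota\|}(\bX)=\frac{\|\Delta_{\phi}\|}{\|h\|}\,\EE\,h(\bG'\bX\bG).
$$
Orthogonal elements $h$ correspond to orthogonal maps $\iota$, so Lemma
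\ref{lem:matchings} applies. \findemo

\section{Laplace--Beltrami recurrences}\label{sec:recurrences}

In this section $s=0$ and $p=\ell(\phi)$, so $\cS$ is the ordinary algebra of
polynomials in $r$ symmetric $p\times p$ matrices. Assume that every $\kappa^{i}$ is
contained in $\phi$. Write $\bX$ for the first argument and $\bY$ for the remaining
ones, and put $\kappa=\kappa^{1}$,
$\mathcal{W}=\cV_{\kappa^{2}}\otimes\cdots\otimes\cV_{\kappa^{r}}$ and
$E_{ab}=E_{ab}^{X}+E_{ab}^{Y}$.

Decompose $h\in\cH_{\phi}^{\bk}$ as $\sum_{\nu}h_{\nu}$ according to the weight $\nu$
in $\bX$. Its top component has the form
$$
  h_{2\kappa}=\Delta_{\kappa}(\bX)\,v(\bY),
$$
where $v\in\mathcal{W}$ has weight $2\phi-2\kappa$. We call $v$ the \emph{initial value}
of $h$. For any vector $\nu$, put $\langle\nu\rangle=\sum_{a}a\nu_{a}$.

\begin{lem}\label{lem:LU}
Let $\bG:m\times p$, $m\geq p$, have nonzero leading principal minors. Write
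$\bG=\bL\bJ\bT$, where $\bL:m\times m$ is lower triangular with unit diagonal,
$\bJ=(\bI_{p},\mathbf{0})'$ and $\bT$ is upper triangular. Consider
$h(\bG'\bX\bG,\bG'\bY\bG)$ as a polynomial in matrices of order $m$.
\begin{enumerate}
  \item Its component of total weight $2\phi$ is
  $\Delta_{\phi}(\bG)^{2}\,h(\bJ'\bX\bJ,\bJ'\bY\bJ)$.
  \item For $\bX=\diag(t,t^{2},\ldots,t^{m})$, its coefficient of
  $t^{\langle\kappa\rangle}$ is $\Delta_{\phi}(\bG)^{2}\,v(\bJ'\bL'\bY\bL\bJ)$.
\end{enumerate}
\end{lem}

\textit{Proof.} Since $h$ is highest of weight $2\phi$, the matrix $\bT$ contributes
only the factor $\prod_{a}T_{aa}^{2\phi_{a}}=\Delta_{\phi}(\bG)^{2}$. The substitution
$\bX\mapsto\bL'\bX\bL$ adds to a monomial only terms in which some indices have been
replaced by larger ones. Their weights have a larger value of $\langle\cdot\rangle$,
and the same holds for $\bY$. This proves the first part.

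For the second part, every weight $\nu\neq2\kappa$ of $\cV_{\kappa}$ has
$\langle\nu\rangle>2\langle\kappa\rangle$. At the given $\bX$, a monomial of weight
$\nu$ equals $0$ or $t^{\langle\nu\rangle/2}$. So only
$\Delta_{\kappa}(\bX)=t^{\langle\kappa\rangle}$ contributes. \findemo

The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ is, for one matrix argument, a constant
multiple of the Laplace--Beltrami operator. On an element of weight $\nu$ it acts as
\begin{equation}\label{eq:casimir}
  \rho(\nu)+2\sum_{a<b}E_{ba}E_{ab},\qquad
  \rho(\nu)=\sum_{a}\nu_{a}^{2}+\sum_{a<b}(\nu_{a}-\nu_{b}),
\end{equation}
and on $L(\psi)$ it is the scalar $\rho(\psi)$. The weights of $L(\psi)$ are the vectors
of nonnegative integers whose decreasing rearrangement is dominated by $\psi$. Those
different from $\psi$ satisfy $\rho(\nu)<\rho(\psi)$, see \citet[13.4 and 21.3]{H72}.

\begin{thm}\label{th:recurrence}
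\begin{enumerate}
  \item The map $h\mapsto v$ is a bijection from $\cH_{\phi}^{\bk}$ onto the space of
  the $v\in\mathcal{W}$ of weight $2\phi-2\kappa$ such that
  \begin{equation}\label{eq:PRV}
    (E_{a,a+1})^{2(\kappa_{a}-\kappa_{a+1})+1}\,v=0,\qquad1\leq a<p.
  \end{equation}
  For the weights $\nu\neq2\kappa$ of $L(2\kappa)$, the components of $h$ are given by
  \begin{equation}\label{eq:R1}
    h_{\nu}=\frac{-2}{\rho(2\kappa)-\rho(\nu)}\sum_{a<b}
    E_{ba}^{X}E_{ab}^{Y}\,h_{\nu+\be_{a}-\be_{b}}.
  \end{equation}
  \item Let $F=\EE\,h(\bG'\bX\bG,\bG'\bY\bG)$, in matrices of order $m\geq p$, and let
  $F_{\nu}$ be its component of total weight $\nu$. Then
  $F_{2\phi}=\EE[\Delta_{\phi}(\bG)^{2}]\,h$, and for the other weights of $L(2\phi)$,
  now with $m$ indices,
  \begin{equation}\label{eq:R2}
    F_{\nu}=\frac{2}{\rho(2\phi)-\rho(\nu)}\sum_{a<b}
    (E_{ba})^{2}F_{\nu+2\be_{a}-2\be_{b}}.
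  \end{equation}
\end{enumerate}
All the remaining components of $h$ and $F$ are zero.
\end{thm}

\textit{Proof.} The Casimir operator in $\bX$ multiplies $h$ by $\rho(2\kappa)$, and
$E_{ab}^{X}h=-E_{ab}^{Y}h$ for $a<b$. Substituting in (\ref{eq:casimir}) gives
(\ref{eq:R1}). By induction on $\langle\nu\rangle$, $v$ determines $h$.

Put $n=2(\kappa_{a}-\kappa_{a+1})+1$. Then
$(E_{a,a+1}^{Y})^{n}h=(-E_{a,a+1}^{X})^{n}h$. The component of weight $2\kappa$ in $\bX$
of the right side vanishes, because $2\kappa-n(\be_{a}-\be_{a+1})$ is not a weight of
$L(2\kappa)$. This proves (\ref{eq:PRV}). By \citet{PRV67}, the multiplicity of
$L(2\phi)$ in $L(2\kappa)\otimes\mathcal{W}$ equals the dimension of the space of
solutions of (\ref{eq:PRV}) of weight $2\phi-2\kappa$. So the injection is a bijection.

The value of $F_{2\phi}$ comes from Lemma \ref{lem:LU}. The total Casimir operator
multiplies $F$ by $\rho(2\phi)$, and orthogonal invariance gives $E_{ab}F=E_{ba}F$.
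Substituting in (\ref{eq:casimir}) gives (\ref{eq:R2}). \findemo

Equation (\ref{eq:R1}) is an instance of the linear equation for fusion operators of
\citet{ABRR98}. As in \citet{J68}, each step divides by a difference of values of
$\rho$. Here, however, the unknowns are polynomials in the matrix entries, and an
initial value is needed in addition to the eigenvalue. We neither use nor dispute the
negative result of \citet{CL16}.

\section{Bounded Durfee square}\label{sec:bounded}

For large $m$ it is wasteful to write down the polynomial $F$, and we compute the
expectation in (\ref{eq:main}) directly. Let $s$ be arbitrary again. For $P\in\cS$
define a number and $m\times m$ matrices by
$$
  \mu(P)=\EE\,P(\bG'\bX\bG),\qquad
  \bM_{ab}(P)=\EE\left[\bg_{a}\bg_{b}'\,P(\bG'\bX\bG)\right].
$$
Let $\partial^{i}_{jl}$ be the superderivation of parity $|j|+|l|$ which kills the
generators of the other colours and satisfies
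$\partial^{i}_{jl}\,q^{i}_{ab}=\delta_{ja}\delta_{lb}+(-1)^{|j||l|}\delta_{jb}\delta_{la}$.

\begin{lem}\label{lem:wick}
We have $\mu(1)=1$, $\mu(q^{i}_{ab}P)=\tr\bX_{i}\bM_{ab}(P)$ and
\begin{equation}\label{eq:R3}
  \bM_{ab}(P)=\eta_{ab}\,\mu(P)\,\bI+\sum_{i,j,l}(-1)^{|b|(|a|+|l|)}\,\eta_{aj}\,
  \bX_{i}\,\bM_{lb}(\partial^{i}_{jl}P).
\end{equation}
\end{lem}

\textit{Proof.} The first two statements follow from the definitions. The chain rule
reads
$$
  \frac{\partial}{\partial g_{j,t}}P(\bG'\bX\bG)
  =\sum_{i,l}(\bX_{i}\bg_{l})_{t}\,(\partial^{i}_{jl}P)(\bG'\bX\bG),
$$
since both sides are superderivations in $P$ which agree on the generators. Apply
(\ref{eq:parts}) with $\Psi=g_{b,t'}P(\bG'\bX\bG)$. Differentiating $g_{b,t'}$ gives the
first term of (\ref{eq:R3}). In the other terms the derivative passes $g_{b,t'}$, and
then $g_{b,t'}$ is exchanged with $(\bX_{i}\bg_{l})_{t}$. Since $|j|=|a|$ whenever
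$\eta_{aj}\neq0$, the sign is $(-1)^{|a||b|+|b||l|}$. \findemo

With a single even block, (\ref{eq:R3}) is the short recursion for the top-order
polynomials, see \citet{HKW14}.

From now on, time means bit operations, and the \emph{size} of a list of rational
matrices is the total binary length of their entries. A partition is given by its
diagram, so it has size $f$. By (\ref{eq:main}), a rational basis $h_{\alpha}$ gives
values which are signed square roots of rational numbers. \emph{Exact evaluation} means
finding the sign and the square.

\begin{thm}\label{th:algorithm}
There is an algorithm which, given $\bk$, $\phi$ and $r$ rational symmetric matrices of
total size $b$, evaluates exactly all the members of a Davis system of type
$(\bk;\phi)$ in time
$$
  (f+1)^{O(r\,d(\phi)^{2})}\;b^{O(1)},
$$
with absolute implied constants. The system depends only on $\bk$ and $\phi$.
\end{thm}

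\textit{Proof.} If some $\kappa^{i}$ is not contained in $\phi$, the system is empty.
Otherwise take $s=d=d(\phi)$. There are at most $3d$ blocks, so $\cS$ has at most
$6rd^{2}$ generators, and at most $B=(f+1)^{6rd^{2}}$ monomials of degree at most $f$.
On these monomials each $E_{ab}$ is an integer matrix with entries $O(f)$. Proceed as
follows.
\begin{enumerate}
  \item For each $i$, find the highest element in the variables $q^{i}$ whose weight is
  (\ref{eq:hook}) with $\psi=2\kappa^{i}$. This is a linear system whose solutions form
  a line. Find $\Delta_{\phi}$ in the same way.
  \item Apply the operators $E_{ab}$ repeatedly to that element, keeping each new vector
  which is independent of those already kept. Since $\cV_{\kappa^{i}}$ is irreducible,
  this ends with a basis of it. The products of these bases are a basis of $\cV_{\bk}$.
  \item Solve the linear equations which define $\cH_{\phi}^{\bk}$ inside $\cV_{\bk}$.
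  Orthogonalize the solutions with respect to (\ref{eq:norm}), without normalizing.
  \item Compute $\mu(P)$ and $\bM_{ab}(P)$ for all monomials of degree at most $f$, in
  order of increasing degree, by Lemma \ref{lem:wick}.
  \item Apply (\ref{eq:main}), with $\dim S^{2\phi}$ given by the hook length formula.
\end{enumerate}
Theorem \ref{th:gauss} shows that the output is correct. Steps 1--3 do not involve the
matrices.

A vector kept in step 2 is the image of the initial one under at most $B$ operators, so
its size is polynomial in $B$. Rational Gaussian elimination and orthogonalization take
polynomial time (\citet{Sc86}). Hence steps 1--3 take time $B^{O(1)}$.

In step 4 we may clear the denominators, by homogeneity. This step uses $B^{O(1)}$
matrix operations. By Wick's formula, each $\mu(P)$ and each $\bM_{ab}(P)$ is a signed
sum of at most $(2f+1)!!$ terms, formed by products and traces from at most $f$ of the
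given matrices. So all the numbers which occur have size polynomial in $f$ and $b$.
\findemo

\section{Large Durfee square}\label{sec:large}

Now $r=2$, $\bk=(\kappa,\lambda)$, $s=0$ and $p=\ell(\phi)$. The function to be encoded
is the product moment
$$
  Q_{n}(\bXi)=\EE\,[z_{1}^{2}\cdots z_{n}^{2}],\qquad
  (z_{1},\ldots,z_{n})'\sim\mathcal{N}_{n}(\mathbf{0},\bXi).
$$
By Wick's formula it is a polynomial in $\bXi$, and so it is defined for every
symmetric matrix.

\begin{lem}\label{lem:permanent}
For a symmetric $\bM:n\times n$, put
$$
  \bXi(\theta)=\bI_{n}\otimes\begin{pmatrix}-2&1\\1&1\end{pmatrix}
  +\theta\,\bM\otimes\begin{pmatrix}2&2\\2&-1\end{pmatrix}.
$$
Then the coefficient of $\theta^{n}$ in $Q_{2n}(\bXi(\theta))$ is $12^{n}\per\bM$.
\end{lem}

\textit{Proof.} Identities between normal moments are polynomial in the covariances, so
they remain valid for indefinite matrices. Write the $i$-th pair of variables as
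$(\alpha_{i}+\sqrt{\theta}x_{i},\ \beta_{i}+\sqrt{\theta}y_{i})$, with independent
summands corresponding to the two terms of $\bXi(\theta)$. The pairs
$(\alpha_{i},\beta_{i})$ are independent, and $\EE\,\alpha_{i}^{2}\beta_{i}^{2}=-2+2=0$.
Averaging over them gives
$$
  Q_{2n}(\bXi(\theta))=\EE\prod_{i=1}^{n}
  \left\{\theta\,(x_{i}^{2}+4x_{i}y_{i}-2y_{i}^{2})+\theta^{2}x_{i}^{2}y_{i}^{2}\right\}.
$$
The quadratic form equals $\xi_{i}^{+}\xi_{i}^{-}$, where
$\xi_{i}^{\pm}=x_{i}+(2\pm\sqrt{6})y_{i}$. Direct calculation gives
$\EE\,\xi_{i}^{+}\xi_{j}^{+}=\EE\,\xi_{i}^{-}\xi_{j}^{-}=0$ and
$\EE\,\xi_{i}^{+}\xi_{j}^{-}=12M_{ij}$. By Wick's formula,
$\EE\prod_{i}\xi_{i}^{+}\xi_{i}^{-}=12^{n}\per\bM$. \findemo

A partition with a large Durfee square has either many corners or one long step far
from its first row. The next two lemmas treat these cases. In both,
$\cH_{\phi}^{\kappa,\lambda}$ is spanned by one element $h$, and we write
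$F(\bX,\bY)=\EE\,h(\bG_{0}'\bX\bG_{0},\bG_{0}'\bY\bG_{0})$ with $\bG_{0}$ standard
normal. By Theorem \ref{th:gauss}, $F$ is a nonzero multiple of
$C_{\phi}^{\kappa,\lambda}$. For any rectangular matrix $\bB$,
\begin{equation}\label{eq:B}
  F(\bB'\bX\bB,\bB'\bY\bB)=\EE\,h(\bG'\bX\bG,\bG'\bY\bG),\qquad\bG=\bB\bG_{0}.
\end{equation}

\begin{lem}\label{lem:corners}
Let $I$ be a set of $n$ indices $a$ with $\phi_{a}>\phi_{a+1}$. Obtain $\kappa$ by
removing one cell from each of these rows of $\phi$, and let $\lambda=(n)$. Then
$c(\kappa,\lambda;\phi)=1$. Let
$$
  \bX=\diag(t,\ldots,t^{p}),\qquad\bB=\diag(\varepsilon,\ldots,\varepsilon^{p}),
$$
and let $\bY$ equal $\bXi$ on $I\times I$ and zero elsewhere. Then the coefficient of
$t^{\langle\kappa\rangle}\varepsilon^{2\langle\phi\rangle}$ in (\ref{eq:B}) is
$\gamma\,Q_{n}(\bXi)$, where $\gamma\neq0$ does not depend on $\bXi$.
\end{lem}

\textit{Proof.} The module $\cV_{(n)}$ is spanned by the polynomials
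$(\mathbf{x}'\bY\mathbf{x})^{n}$. Its weight space of weight $2\phi-2\kappa$ is spanned
by the coefficient of $\prod_{a\in I}x_{a}^{2}$, which is proportional to
$v(\bY)=Q_{n}(\bY_{I\times I})$. If $a+1\notin I$, then $E_{a,a+1}v=0$. If $a+1\in I$,
then $(E_{a,a+1})^{3}v=0$ and $\kappa_{a}\geq\phi_{a+1}=\kappa_{a+1}+1$. So
(\ref{eq:PRV}) holds, $c=1$, and we take $h$ with initial value $v$.

By Lemma \ref{lem:LU}, the coefficient of $t^{\langle\kappa\rangle}$ in
$h(\bG'\bX\bG,\bG'\bY\bG)$ is almost surely
$$
  \varepsilon^{2\langle\phi\rangle}\Delta_{\phi}(\bG_{0})^{2}\,v(\bL'\bY\bL),
  \qquad\bL=\bB\bL_{0}\bB^{-1},
$$
where $\bL_{0}$ is the lower triangular factor of $\bG_{0}$. The matrix $\bL$ is a
polynomial in $\varepsilon$ with constant term $\bI$. The claim follows, with
$\gamma=\EE\,\Delta_{\phi}(\bG_{0})^{2}>0$. \findemo

This argument says nothing about a square partition, which has only one corner. There
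we use matrices of order larger than $p$, and $\bXi$ is placed in $\bB$.

\begin{lem}\label{lem:step}
Suppose that $\phi_{j}-\phi_{j+1}\geq n$ for some $j>n$. Let
$\lambda=(n,n-1,\ldots,1)$, and obtain $\kappa$ by removing $\lambda_{i}$ cells from row
$j+1-i$ of $\phi$, for $1\leq i\leq n$. Then $\kappa$ is a partition and
$c(\kappa,\lambda;\phi)=1$. Given $\bXi=\bLa\bLa'$, where $\bLa$ has $n$ rows, let
$$
  \bX=\diag(t,\ldots,t^{p+n}),\quad\bY=\diag(0,\ldots,0,u,\ldots,u^{n}),\quad
  \bB=\begin{pmatrix}\bI_{p}&\mathbf{0}\\\mathbf{P}&\varepsilon\bLa\end{pmatrix},
$$
where $\bY$ has order $p+n$ and the $i$-th row of $\mathbf{P}:n\times p$ is
$\be_{j-i}'$. Then the coefficient of
$t^{\langle\kappa\rangle}u^{n(n+1)(n+2)/6}\varepsilon^{2n}$ in (\ref{eq:B}) is
$\gamma\,Q_{n}(\bXi)$, where $\gamma\neq0$ does not depend on $\bLa$.
\end{lem}

\textit{Proof.} We have $\kappa_{j}=\phi_{j}-n\geq\phi_{j+1}$, and
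$\kappa_{a}-\kappa_{a+1}\geq1$ for $j-n\leq a<j$. So $\kappa$ is a partition. Put
$I_{i}=\{j-i+1,\ldots,j\}$. The vector $2\phi-2\kappa$ is a permutation of $2\lambda$.
Its weight space in $\cV_{\lambda}$ is therefore spanned by the permuted power function
$$
  v(\bY)=\prod_{i=1}^{n}|\bY_{I_{i}\times I_{i}}|.
$$
For $j-n\leq a<j$, the operator $E_{a,a+1}$ kills every factor except the one with
$i=j-a$, and its cube kills that factor. For any other $a$, the index $a+1$ does not
occur in $v$. Thus (\ref{eq:PRV}) holds, $c=1$, and we take $h$ with initial value $v$.

By Lemma \ref{lem:LU}, the coefficient of $t^{\langle\kappa\rangle}$ in
$h(\bG'\bX\bG,\bG'\bY\bG)$ is almost surely
$\Delta_{\phi}(\bG)^{2}v(\bJ'\bL'\bY\bL\bJ)$. Put $R_{i}=\{p+1,\ldots,p+i\}$. By the
Cauchy--Binet formula,
$$
  |(\bL'\bY\bL)_{I_{i}\times I_{i}}|
  =u^{i(i+1)/2}\left\{|\bL_{R_{i}\times I_{i}}|^{2}+O(u)\right\}.
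$$
Let $W_{i}$ be the minor of $\bG$ in the rows $\{1,\ldots,j-i\}\cup R_{i}$ and the first
$j$ columns. The factorization $\bG=\bL\bJ\bT$ gives
$W_{i}=|\bL_{R_{i}\times I_{i}}|\,|\bG_{[j]}|$. Also
$\Delta_{\phi}(\bG)=\Delta_{\psi}(\bG)\,|\bG_{[j]}|^{n}$, where the partition $\psi$ is
obtained by subtracting $n$ from each of the first $j$ parts of $\phi$. Hence the
coefficient of $t^{\langle\kappa\rangle}u^{n(n+1)(n+2)/6}$ is
\begin{equation}\label{eq:windows}
  \Delta_{\psi}(\bG)^{2}\prod_{i=1}^{n}W_{i}^{2}.
\end{equation}

Restrict the rows of $\bG$ to their first $j$ entries. The first $p$ rows,
$\mathbf{r}_{1},\ldots,\mathbf{r}_{p}$, are independent standard normal vectors. Row
$p+i$ is $\mathbf{r}_{j-i}+\varepsilon\bz_{i}$, where the $\bz_{i}$ are jointly normal,
independent of the first $p$ rows of $\bG$, with cross covariances $\Xi_{il}\bI_{j}$.
So $W_{i}$ is the determinant with rows
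$$
  \mathbf{r}_{1},\ \ldots,\ \mathbf{r}_{j-i},\ \
  \mathbf{r}_{j-1}+\varepsilon\bz_{1},\ \ldots,\ \mathbf{r}_{j-i}+\varepsilon\bz_{i}.
$$
Subtracting $\mathbf{r}_{j-i}$ from the last row, we get
$$
  W_{i}=\pm\,\varepsilon\det(\mathbf{r}_{1},\ldots,\mathbf{r}_{j-1},\bz_{i})+O(\varepsilon^{2})
  =\pm\,\varepsilon\,\langle\mathbf{w},\bz_{i}\rangle+O(\varepsilon^{2}),
$$
where the vector of cofactors $\mathbf{w}$ is the same for all $i$. Given the first $p$
rows of $\bG$, the variables $\langle\mathbf{w},\bz_{i}\rangle$ are normal with
covariance matrix $\|\mathbf{w}\|^{2}\bXi$, and $\Delta_{\psi}(\bG)$ is fixed. So the
coefficient of $\varepsilon^{2n}$ in the expectation of (\ref{eq:windows}) is
$\gamma\,Q_{n}(\bXi)$, with
$\gamma=\EE\,[\Delta_{\psi}(\bG)^{2}\|\mathbf{w}\|^{2n}]>0$. \findemo

\begin{thm}\label{th:hard}
There is an algorithm which, given an $n\times n$ matrix $\bM_{0}$ of zeros and ones
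and any partition $\phi$ with $d(\phi)\geq16n^{2}$, finds partitions $\kappa$ and
$\lambda$ with $c(\kappa,\lambda;\phi)=1$ and computes $\per\bM_{0}$ from exact values
of $C_{\phi}^{\kappa,\lambda}$ at pairs of positive definite integer matrices. The
partitions depend only on $\phi$ and $n$. The running time, the number of values and
the size of the arguments are polynomial in $f=|\phi|$.
\end{thm}

\textit{Proof.} The symmetric matrix
$\left(\begin{smallmatrix}\mathbf{0}&\bM_{0}\\\bM_{0}'&\mathbf{0}\end{smallmatrix}\right)$
has permanent $(\per\bM_{0})^{2}$. Put $n_{1}=4n$, and let $\bXi(\theta)$ be the
corresponding matrix of Lemma \ref{lem:permanent}. It suffices to find the polynomial
$Q_{n_{1}}(\bXi(\theta)+\tau\bI)$, which has degree at most $n_{1}$ in $(\theta,\tau)$.
We interpolate it from $\theta=0,\ldots,n_{1}$ and from $n_{1}+1$ integers
$\tau=O(n^{2})$, so large that each diagonal entry of $\bXi=\bXi(\theta)+\tau\bI$
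exceeds the sum of the absolute values of the other entries in its row. Such an integer
matrix is a sum of at most $\tr\bXi$ matrices $\be_{a}\be_{a}'$ and
$(\be_{a}\pm\be_{b})(\be_{a}\pm\be_{b})'$. Hence $\bXi=\bLa\bLa'$, where $\bLa$ has
entries $0,\pm1$ and polynomially many columns. We add $\bXi=\bI$ to the list, and we
append zero columns so that all the $\bLa$ have the same format.

Let $d=d(\phi)$. Then
$$
  \sum_{j\geq d}(\phi_{j}-\phi_{j+1})=\phi_{d}\geq d\geq n_{1}^{2}.
$$
So either $n_{1}$ of these differences are nonzero, or one of them, with
$j\geq d>n_{1}$, is at least $n_{1}$. Apply Lemma \ref{lem:corners} in the first case
and Lemma \ref{lem:step} in the second, with $n_{1}$ in place of $n$. In both cases
$\gamma\,Q_{n_{1}}(\bXi)$ is a specified coefficient of (\ref{eq:B}), which is a
polynomial in at most three variables $t,u,\varepsilon$ of degree polynomial in $f$.
Interpolation finds this coefficient from polynomially many values of $F$ at symmetric
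integer matrices of polynomial size. Each value $F(\bX,\bY)$ is in turn found from
$f+1$ values of the polynomial $\sigma\mapsto F(\bX+\sigma\bI,\bY+\sigma\bI)$, taken
at integers $\sigma$ for which both arguments are positive definite.

It remains to remove the constants. The values of $C_{\phi}^{\kappa,\lambda}$ which we
use are rational multiples of one real number. They are not all zero, since
$\gamma\,Q_{n_{1}}(\bI)=\gamma\neq0$. Dividing them by a nonzero one gives rational
numbers, which are recovered from their signs and squares. The interpolations then give
the numbers $Q_{n_{1}}(\bXi)$ up to a common nonzero factor, and $Q_{n_{1}}(\bI)=1$
determines that factor. \findemo

For a set $\Phi$ of partitions, consider the problem of evaluating exactly a Davis
system of type $(\bk;\phi)$, with $\phi\in\Phi$, at rational symmetric matrices. The
partitions are part of the input.

\begin{cor}\label{cor:dichotomy}
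Fix the number $r\geq2$ of arguments.
\begin{enumerate}
  \item If $d(\phi)$ is bounded on $\Phi$, the problem is solvable in polynomial time.
  \item If, given $n$, the diagram of some $\phi\in\Phi$ with $d(\phi)\geq n$ can be
  written down in time polynomial in $n$, the problem is \#P-hard under polynomial time
  Turing reductions. This remains true for positive definite arguments and types of
  multiplicity one.
\end{enumerate}
If $\Phi$ is closed under taking subdiagrams, exactly one of the two hypotheses holds.
\end{cor}

\textit{Proof.} The first part is Theorem \ref{th:algorithm}. The second follows from
Theorem \ref{th:hard}, with $\kappa^{3},\ldots,\kappa^{r}$ empty, because the permanent
of matrices of zeros and ones is \#P-hard (\citet{V79}). A set closed under subdiagrams
on which $d(\phi)$ is unbounded contains all the squares. \findemo

\section{Some particular series}\label{sec:series}

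In distribution theory the polynomials are used through truncated series of the form
\begin{equation}\label{eq:series}
  \sum_{|\phi|\leq T}\ \sum_{\bk}a(\bk,\phi)\sum_{\alpha=1}^{c(\bk;\phi)}
  C_{\phi,\alpha}^{\bk}(\bA)\,C_{\phi,\alpha}^{\bk}(\bX).
\end{equation}
The inner sum does not depend on the Davis system. The matrices $\bA_{i}$ and
$\bX_{i}$ may have different orders, since the expression of the polynomials by traces
is free of the order. Davis's coefficients
$\theta_{\phi}^{\bk}=C_{\phi}^{\bk}(\bI,\ldots,\bI)/C_{\phi}(\bI)$ are included by
taking $\bA_{i}=\bI$. As usual, let
$(\beta)_{\phi}=\prod_{(i,j)\in\phi}(\beta-(i-1)/2+j-1)$.

\begin{cor}\label{cor:series}
Fix $r$ and $K$. Let the matrices and the coefficients $a(\bk,\phi)$ be rational, the
latter computable in time polynomial in $T$. Then (\ref{eq:series}) can be summed
exactly, in time polynomial in $T$ and in the size of the matrices, in each of the
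following cases:
\begin{enumerate}
  \item the matrices $\bA_{i}$ have order $K$, and the $\bX_{i}$ have any order;
  \item all the orders are arbitrary, and $a(\bk,\phi)=0$ whenever $(\beta)_{\phi}=0$,
  for some $\beta$ such that $2\beta$ is an integer and $|2\beta|\leq K$.
\end{enumerate}
\end{cor}

\textit{Proof.} In the first case only partitions with $\ell(\phi)\leq K$ contribute. In
the second, $(\beta)_{\phi}=0$ when $\phi$ contains a cell $(i,j)$ with
$(i-1)-2(j-1)=2\beta$, and there is such a cell with $i,j\leq K+1$. So in both cases
$d(\phi)\leq K$, and then $d(\kappa^{i})\leq K$ as well. Such a partition is determined
by its first $K$ rows and its first $K$ columns. Hence there are at most
$(T+1)^{2K(r+1)}$ types to consider, and Theorem \ref{th:algorithm} applies to each.
The square root in (\ref{eq:main}) occurs twice in each product, so all the terms are
rational. \findemo

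The first case is the situation of $N$ landmarks in $K$ dimensions, where matrices of
order $K$ are paired with matrices of order $N-1$. For instance, bordering $\bA_{1}$
and $\bA_{2}$ with zeros in (\ref{eq:davis}) shows that the mean of
$(\tr\bA_{1}\bH\bX_{1}\bH')^{k}(\tr\bA_{2}\bH\bX_{2}\bH')^{l}$ over the Stiefel manifold
of matrices $\bH:K\times(N-1)$ has the form (\ref{eq:series}). In the second case, with
$\beta=-1/2$ for example, both the number of rows and the number of columns of $\phi$
are unbounded.

\subsection{Example: two matrix arguments}

Take $s=0$, $\kappa=(2)$, $\lambda=(1)$ and $\phi=(2,1)$. The initial value is
$v=y_{22}$. We have $\rho(4,0)=20$, $\rho(3,1)=12$ and $\rho(2,2)=8$, so (\ref{eq:R1})
gives
$$
  h=x_{11}^{2}y_{22}-2x_{11}x_{12}y_{12}+\tfrac{1}{3}(x_{11}x_{22}+2x_{12}^{2})y_{11}.
$$
By (\ref{eq:norm}), $\|h\|^{2}=80/3$ and $\|\Delta_{\phi}\|^{2}=20$. Also
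$\dim S^{(4,2)}=9$, so the constant in (\ref{eq:main}) is $3/10$. Lemma \ref{lem:wick}
then yields
$$
  C_{21}^{2,1}(\bX,\bY)=\tfrac{2}{5}\left\{(\tr\bX)^{2}\tr\bY+2\tr\bX^{2}\tr\bY
  -\tr\bX\tr\bX\bY-2\tr\bX^{2}\bY\right\}.
$$
At $\bY=\bX$ this reduces to $\frac{2}{3}C_{21}(\bX)$.

For a case with multiplicity, take $\kappa=\lambda=(2,1)$ and $\phi=(3,2,1)$. The initial
values have weight $(2,2,2)$, and (\ref{eq:PRV}) imposes no condition on them. There
are five cubic monomials of this weight. The modules $\cV_{(3)}$ and $\cV_{(1,1,1)}$
contribute $Q_{3}(\bY)$ and $|\bY|$, respectively. Since $E_{ab}$ and $E_{ba}$ are
adjoint for (\ref{eq:norm}), the part belonging to $\cV_{(2,1)}$ is their orthogonal
complement. It has the basis
$$
  v_{a}=y_{11}y_{22}y_{33}+y_{aa}y_{jl}^{2}-2y_{12}y_{13}y_{23},
  \qquad\{a,j,l\}=\{1,2,3\}.
$$
So there are three invariant polynomials of this type. They have the same
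Laplace--Beltrami eigenvalues, and the initial values distinguish them. Recurrence
(\ref{eq:R1}), orthogonalization and (\ref{eq:main}) produce a Davis system.

We end with the limits of these results. The exponent in Theorem \ref{th:algorithm}
grows like $r\,d(\phi)^{2}$; we have not optimized it, and we report no numerical
experiments. Corollary \ref{cor:dichotomy} does not classify the families on which
$d(\phi)$ is unbounded but smaller than every power of $f$. Finally, the hardness
theorem concerns exact evaluation with at least two arguments. It does not decide the
complexity of the zonal polynomials with a large Durfee square.

\begin{thebibliography}{99}

\bibitem[Arnaudon et al.(1998)]{ABRR98}
D. Arnaudon, E. Buffenoir, E. Ragoucy and Ph. Roche, Universal solutions of quantum
dynamical Yang--Baxter equations, \textit{Lett. Math. Phys.} 44 (1998), 201--214.

\bibitem[Berele and Regev(1987)]{BR87}
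A. Berele and A. Regev, Hook Young diagrams with applications to combinatorics and to
representations of Lie superalgebras, \textit{Adv. Math.} 64 (1987), 118--175.

\bibitem[Bl\"aser et al.(2021)]{BDI21}
M. Bl\"aser, J. D\"orfler and C. Ikenmeyer, On the complexity of evaluating highest
weight vectors, \textit{36th Computational Complexity Conference}, 2021.

\bibitem[B\"urgisser(2000)]{B00}
P. B\"urgisser, The computational complexity of immanants, \textit{SIAM J. Comput.} 30
(2000), 1023--1040.

\bibitem[Caro-Lopera(2016)]{CL16}
F. J. Caro-Lopera, The impossibility of a recurrence construction of the invariant
polynomials by using the Laplace--Beltrami operator, \textit{Far East J. Math. Sci.}
100 (2016), 1265--1288.

\bibitem[Cheng and Wang(2012)]{CW12}
S.-J. Cheng and W. Wang, \textit{Dualities and Representations of Lie Superalgebras},
American Mathematical Society, Providence, 2012.

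\bibitem[Chikuse(1980)]{C80}
Y. Chikuse, Invariant polynomials with matrix arguments and their applications, in
\textit{Multivariate Statistical Analysis} (R. P. Gupta, ed.), North-Holland, 1980,
53--68.

\bibitem[Chikuse(1987)]{C87}
Y. Chikuse, Methods for constructing top order invariant polynomials,
\textit{Econometric Theory} 3 (1987), 195--207.

\bibitem[Chikuse and Davis(1986)]{CD86}
Y. Chikuse and A. W. Davis, Some properties of invariant polynomials with matrix
arguments and their applications in econometrics, \textit{Ann. Inst. Statist. Math.} 38
(1986), 109--122.

\bibitem[Collins and Matsumoto(2009)]{CM09}
B. Collins and S. Matsumoto, On some properties of orthogonal Weingarten functions,
\textit{J. Math. Phys.} 50 (2009), 113516.

\bibitem[Curticapean(2021)]{Cu21}
R. Curticapean, A full complexity dichotomy for immanant families, \textit{53rd ACM
Symposium on Theory of Computing}, 2021.

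\bibitem[Davis(1979)]{D79}
A. W. Davis, Invariant polynomials with two matrix arguments extending the zonal
polynomials: applications to multivariate distribution theory, \textit{Ann. Inst.
Statist. Math.} 31 (1979), 465--485.

\bibitem[Davis(1980)]{D80}
A. W. Davis, Invariant polynomials with two matrix arguments, extending the zonal
polynomials, in \textit{Multivariate Analysis V} (P. R. Krishnaiah, ed.),
North-Holland, 1980, 287--299.

\bibitem[Davis(1981)]{D81}
A. W. Davis, On the construction of a class of invariant polynomials in several
matrices, extending the zonal polynomials, \textit{Ann. Inst. Statist. Math.} 33
(1981), 297--313.

\bibitem[D\'{\i}az-Garc\'{\i}a and Caro-Lopera(2010a)]{DC10a}
J. A. D\'{\i}az-Garc\'{\i}a and F. J. Caro-Lopera, Shape theory via SVD decomposition
I, arXiv:1003.4780, 2010.

\bibitem[D\'{\i}az-Garc\'{\i}a and Caro-Lopera(2010b)]{DC10b}
J. A. D\'{\i}az-Garc\'{\i}a and F. J. Caro-Lopera, Shape theory via SV decomposition
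II, arXiv:1004.0242, 2010.

\bibitem[D\'{\i}az-Garc\'{\i}a and Caro-Lopera(2024)]{DC24}
J. A. D\'{\i}az-Garc\'{\i}a and F. J. Caro-Lopera, Matrix variate p-value in MANOVA,
arXiv:2409.17309, 2024.

\bibitem[Hillier et al.(2009)]{HKW09}
G. Hillier, R. Kan and X. Wang, Computationally efficient recursions for top-order
invariant polynomials with applications, \textit{Econometric Theory} 25 (2009),
211--242.

\bibitem[Hillier et al.(2014)]{HKW14}
G. Hillier, R. Kan and X. Wang, Generating functions and short recursions, with
applications to the moments of quadratic forms in noncentral normal vectors,
\textit{Econometric Theory} 30 (2014), 436--473.

\bibitem[Humphreys(1972)]{H72}
J. E. Humphreys, \textit{Introduction to Lie Algebras and Representation Theory},
Springer, New York, 1972.

\bibitem[James(1961)]{J61}
A. T. James, Zonal polynomials of the real positive definite symmetric matrices,
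\textit{Ann. of Math.} 74 (1961), 456--469.

\bibitem[James(1968)]{J68}
A. T. James, Calculation of zonal polynomial coefficients by use of the
Laplace--Beltrami operator, \textit{Ann. Math. Statist.} 39 (1968), 1711--1718.

\bibitem[Koev and Edelman(2006)]{KE06}
P. Koev and A. Edelman, The efficient evaluation of the hypergeometric function of a
matrix argument, \textit{Math. Comp.} 75 (2006), 833--846.

\bibitem[Macdonald(1995)]{M95}
I. G. Macdonald, \textit{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford
University Press, 1995.

\bibitem[Parthasarathy et al.(1967)]{PRV67}
K. R. Parthasarathy, R. Ranga Rao and V. S. Varadarajan, Representations of complex
semi-simple Lie groups and Lie algebras, \textit{Ann. of Math.} 85 (1967), 383--429.

\bibitem[Schrijver(1986)]{Sc86}
A. Schrijver, \textit{Theory of Linear and Integer Programming}, Wiley, Chichester,
1986.

\bibitem[Sergeev(1985)]{S85}
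A. N. Sergeev, The tensor algebra of the identity representation as a module over the
Lie superalgebras $\mathfrak{Gl}(n,m)$ and $Q(n)$, \textit{Math. USSR Sb.} 51 (1985),
419--427.

\bibitem[Takemura(1984)]{T84}
A. Takemura, \textit{Zonal Polynomials}, Institute of Mathematical Statistics, Hayward,
1984.

\bibitem[Valiant(1979)]{V79}
L. G. Valiant, The complexity of computing the permanent, \textit{Theoret. Comput.
Sci.} 8 (1979), 189--201.

\end{thebibliography}

\end{document}
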